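# THE CONVERGENCE RATE OF ALTERNATING REGRET MATCHING⁺

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret Matching⁺ with alternating updates is the Blackwell-type algorithm behind CFR⁺. Its guarantee in zero-sum games is $O(T^{-1/2})$, but it usually converges much faster in practice. We determine its actual rates. Near an equilibrium, it is a symplectic integrator with a self-adjusting step-size, and its adiabatic invariants obey an explicit Lotka–Volterra equation. This gives exponents that depend continuously on the game. In every $2\times2$ game with a unique, fully mixed equilibrium, every run converges at least as fast as $T^{-5/7}$, and we give the exact exponent. In every dimension, an open set of games has rate $O(T^{-5/7+\epsilon})$ from every initialization. On the other hand, for each $\alpha\in(1/2,5/7)$, we construct a $4\times4$ game in which the duality gap of CFR⁺ is asymptotic to $cT^{-\alpha}$. The worst-case exponent of CFR⁺ is therefore exactly $1/2$.

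**Contents.** 1. Introduction. 2. Global identities. 3. Hamiltonian form near an equilibrium. 4. The averaged dynamics. 5. Rates in generic games. 6. Global acceleration. 7. Slow games. 8. Conclusion and perspectives. References. Appendix.

## 1. Introduction

1.1. **Regret matching.** Regret Matching (Hart and Mas-Colell, 2000) is Blackwell's approachability algorithm applied to regret minimization on the simplex. Its variant RM⁺, combined with alternation and weighted averaging, gives the CFR⁺ method that solved heads-up limit poker (Tammelin, 2014; Tammelin et al., 2015).

Kwon (2026) sets out to understand why these algorithms outperform their guarantees. He places RM⁺ in a general class whose regret is controlled by the size of the internal state, which can be far below $\sqrt T$. He calls this the *Blackwell-like adaptive character*, and illustrates it on specially chosen payoff sequences. In a game, the algorithm generates its own payoffs. We ask how fast the state grows in that case.

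1.2. **Rates in games.** Alternating RM⁺ has duality gap $O(T^{-1/2})$ (Burch et al., 2019). Experiments often suggest $1/T$, with two well-known exceptions. Farina et al. (2019) fit an exponent close to $0.74$ in a $2\times2$ game. Cai et al. (2025) observe that the iterates fail to converge in a $3\times3$ game due to Farina et al. (2023). To our knowledge, neither observation has been explained, and it had not been proved that the exponent $1/2$ is optimal for this algorithm.

1.3. **Contributions.** Our main tool, Theorem 4.2, describes the algorithm near the equilibrium of almost every matrix game without a saddle point. The description involves one explicit matrix $\Gamma$. It has four consequences.

First, if the states are unbounded and the iterates converge at any polynomial rate, the growth exponent of the states lies in an interval computed from $\Gamma$ (Theorem 5.2). In a generic game, such a run never has gap $O(1/T)$.

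Second, in a $2\times2$ game with equilibrium probabilities $p^*,q^*\in(0,1)$, the exponent of every unbounded run is
$$\alpha=1-\frac{1}{\frac72+(2p^*-1)^2+(2q^*-1)^2}$$
(Theorem 6.3). For the game of Farina et al. (2019), where $(p^*,q^*)=(1/7,2/7)$, this is $313/411\approx0.76$.

Third, in every dimension there is an open set of games in which the unmodified algorithm beats $T^{-1/2}$ from every initialization (Theorem 6.2).

Fourth, every exponent in $(1/2,5/7)$ occurs in a $4\times4$ game, with the standard initialization and any polynomial averaging (Theorem 7.1). Hence no bound $O(T^{-1/2-\epsilon})$ holds for CFR⁺, even with a constant that depends on the game.

1.4. **Related work.** The sign of the one-step improvement and the gap bound in Lemma 2.1 are due to Burch et al. (2019). Grand-Clément and Kroer (2024) quantify this improvement. The monotonicity of the norm of the state appears in Anagnostides et al. (2025). The interpretation of RM⁺ as mirror descent on a cone is due to Farina et al. (2021) and Flaspohler et al. (2021). Fast rates are known for modified, predictive algorithms (Farina et al., 2023; Zhang et al., 2025; Li and Huang, 2026).

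The Hamiltonian view of learning in zero-sum games is from Bailey and Piliouras (2019). Bailey et al. (2020), Wibisono et al. (2022) and Katona et al. (2024) treat alternation as a structure-preserving discretization, and we use their modified energy. Those works prescribe the step-size. In RM⁺, the oscillation determines the step-size, and this feedback produces the exponents. Normal forms and averaging are classical (Arnold et al., 2006).

1.5. **Definitions and notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb 1$ for the all-ones vector, and $\Delta f_t=f_{t+1}-f_t$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

The row player maximizes $\langle a,Ab\rangle$, where $A\in\mathbb R^{m\times m'}$. The *state* is a pair of nonnegative vectors $(x_t,y_t)$. The strategies are $a_t=x_t/\|x_t\|_1$ and $b_t=y_t/\|y_t\|_1$, and a zero vector gives the uniform strategy. A *run* is defined, for $t\ge1$, by
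$$\begin{aligned}
v_t&=\langle a_t,Ab_t\rangle,& r_t&=Ab_t-v_t\mathbb 1,& x_{t+1}&=(x_t+r_t)_+,\\
v'_t&=\langle a_{t+1},Ab_t\rangle,& r'_t&=v'_t\mathbb 1-A^\top a_{t+1},& y_{t+1}&=(y_t+r'_t)_+.
\end{aligned}$$
Primes always refer to the column player. The *standard run* has $x_1=0$ and $y_1=0$. For a fixed $\gamma\ge0$, set
$$\bar a_T=\frac{\sum_{t\le T}t^\gamma a_{t+1}}{\sum_{t\le T}t^\gamma},\qquad \bar b_T=\frac{\sum_{t\le T}t^\gamma b_t}{\sum_{t\le T}t^\gamma},\qquad \operatorname{gap}_T=\max_i(A\bar b_T)_i-\min_j(A^\top\bar a_T)_j.$$
On a matrix game, CFR⁺ is the standard run with $\gamma=1$.

Adding a constant to $A$ changes neither the strategies nor the gap, so we assume that the value is zero. Given an equilibrium $(a^*,b^*)$, define
$$\mu_t=|a^*||x_t|,\quad \nu_t=|b^*||y_t|,\quad N_t=\sqrt{\mu_t\nu_t},\quad \lambda_t=\sqrt{\mu_t/\nu_t},\quad \rho_t=|a_t-a^*|+|b_t-b^*|.$$

## 2. Global identities

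Write $x_{t+1}=x_t+r_t+c_t$, where $c_t\ge0$ is the clipped part. Set $d_t=\langle r_t,a_{t+1}\rangle=v'_t-v_t$ and $g_t=|a_t|/|a^*|$. Define $c'_t,d'_t,g'_t$ likewise. Then $d'_t=v'_t-v_{t+1}$, so
$$\Delta v_t=d_t-d'_t.\tag{1}$$

**Lemma 2.1.** *The sequences $|x_t|$ and $|y_t|$ are nondecreasing and $O(\sqrt t)$, and*
$$\operatorname{gap}_T\le(\gamma+1)\frac{|x_{T+1}|+|y_{T+1}|}{T}.\tag{2}$$
*Moreover,*
$$|x_T|\le|x_1|+2\sqrt m\,\Big(|y_T|+\max_{i,j}|A_{ij}|\Big),\tag{3}$$
*and if $x_{t+1}\ne0$,*
$$\frac{d_t}2=g_{t+1}\Delta\mu_t\Big(1-\frac{\Delta\mu_t}{2\mu_{t+1}}\Big)-\frac{\langle x_t,c_t\rangle}{2\|x_{t+1}\|_1}.\tag{4}$$
*The symmetric statements hold for the column player.*

*Proof.* We have $\langle r_t,x_t\rangle=\langle c_t,x_{t+1}\rangle=0$. Hence
$$|x_{t+1}|^2=|x_t|^2+|r_t|^2-|c_t|^2,\qquad \langle x_t,x_{t+1}\rangle=|x_t|^2+\langle x_t,c_t\rangle\ge|x_t|^2.$$
This gives the first assertion. Also, $\|x_{t+1}\|_1d_t=|x_{t+1}|^2-\langle x_t,x_{t+1}\rangle$, which gives (4) and
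$$|a_{t+1}|\,\Delta|x_t|\le d_t\le2|a_{t+1}|\,\Delta|x_t|.$$
Summing (1) now proves (3).

Since $r_t\le\Delta x_t$, summation by parts gives $\sum_{t\le T}t^\gamma r_t\le T^\gamma x_{T+1}$. Adding the corresponding inequality for the column player and using $v'_t\ge v_t$ proves (2). □

By (3), either both norms are bounded or both tend to infinity. We call the run *bounded* or *unbounded* accordingly. A bounded run has gap $O(1/T)$. Along an unbounded run, $\lambda_t$ eventually stays in a compact subinterval of $(0,\infty)$ that depends only on $m,m'$.

**Lemma 2.2.** *Suppose that $a^*,b^*$ are fully mixed and that the run is unbounded. Let*
$$E_t=\mu_t-\langle a^*,x_t\rangle+\nu_t-\langle b^*,y_t\rangle+v_t/2.$$
*There is $C>0$ such that, for large $t$, we have $E_t-v_t/2\asymp N_t\rho_t^2$ and*
$$\Delta E_t\le(1-g_{t+1}+CN_t^{-2})\Delta\mu_t+(1-g'_{t+1}+CN_t^{-2})\Delta\nu_t-\frac{\|c_t\|_1+\|c'_t\|_1}{C}.\tag{5}$$

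*Proof.* The first assertion follows from $\mu_t-\langle a^*,x_t\rangle=\mu_t(1-\cos\angle(a_t,a^*))$.

Since $Ab^*=0$ and $A^\top a^*=0$, we have $\Delta\langle a^*,x_t\rangle=-v_t+\langle a^*,c_t\rangle$ and $\Delta\langle b^*,y_t\rangle=v'_t+\langle b^*,c'_t\rangle$. With (1), this gives
$$\Delta E_t=\big(\Delta\mu_t-d_t/2-\langle a^*,c_t\rangle\big)+\big(\Delta\nu_t-d'_t/2-\langle b^*,c'_t\rangle\big).$$
Substitute (4). We have $\Delta\mu_t=O(1/N_t)$. We also have $\langle x_t,c_t\rangle=O(\|c_t\|_1)$, because a clipped coordinate of $x_t$ is at most $|r_t|$. This proves (5). □

## 3. Hamiltonian form near an equilibrium

From now on, the equilibrium is unique and not pure. Actions outside its supports are then strictly inferior replies (Bohnenblust et al., 1950).

Call a state *local* if it vanishes outside the supports, $\rho$ and $1/N$ are sufficiently small, and $\lambda$ lies in a fixed compact subinterval of $(0,\infty)$. From a local state, coordinates outside the supports remain zero and the others are not clipped. An unbounded run with $\limsup\rho_t$ small is eventually local, because each coordinate outside the supports decreases by a fixed amount per stage until it vanishes. For local states, we restrict all vectors and $A$ to the supports.

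The restricted matrix has kernel $\mathbb Rb^*$, since any other kernel direction would give further optimal strategies. Likewise, its transpose has kernel $\mathbb Ra^*$. Both supports therefore have the same size $n+1\ge2$. Write the singular value decomposition
$$|a^*||b^*|A=\sum_{k=1}^n\omega_ke_kf_k^\top,\qquad \Omega=\operatorname{diag}(\omega_1,\dots,\omega_n).$$
We identify $(a^*)^\perp$ and $(b^*)^\perp$ with $\mathbb R^n$ through the bases $(e_k)$ and $(f_k)$. Let $e=a^*/|a^*|$ and $f=b^*/|b^*|$. The vectors
$$\tau=|a^*|\mathbb 1-e\in(a^*)^\perp,\qquad \sigma=|b^*|\mathbb 1-f\in(b^*)^\perp$$
measure how far the equilibrium is from being uniform. Set $\chi_k=\tau_k^2+\sigma_k^2$.

Define $\xi,\eta\in\mathbb R^n$ by $x\in\mathbb R_+(e+\xi)$ and $y\in\mathbb R_+(f+\eta)$. Also set
$$X=\langle a^*,x\rangle,\quad p=|a^*|(x-X\mathbb 1),\qquad Y=\langle b^*,y\rangle,\quad q=|b^*|(y-Y\mathbb 1).$$
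Then $\xi=p/X+\tau$ and $\eta=q/Y+\sigma$.

The equation $|p+X(e+\tau)|=\mu$ determines $X$ locally as an analytic function of $(p,\mu)$, homogeneous of degree one. Let $\Phi(p,\mu)=\mu-X$. Implicit differentiation gives
$$\nabla_p\Phi=\frac{\xi}{1+\langle\tau,\xi\rangle},\qquad \partial_\mu\Phi=1-\frac{|a|}{|a^*|}=1-\frac{\sqrt{1+|\xi|^2}}{1+\langle\tau,\xi\rangle}.\tag{6}$$
Define $\Psi(q,\nu)=\nu-Y$ likewise. One stage of the algorithm is exactly
$$\begin{aligned}
p_{t+1}&=p_t+\Omega\nabla_q\Psi(q_t,\nu_t),&\mu_{t+1}^2&=\mu_t^2+|a^*|^2|r_t|^2,\\
q_{t+1}&=q_t-\Omega\nabla_p\Phi(p_{t+1},\mu_{t+1}),&\nu_{t+1}^2&=\nu_t^2+|b^*|^2|r'_t|^2.
\end{aligned}\tag{7}$$
If $\mu,\nu$ are frozen, this is the symplectic Euler method for $H=\Phi+\Psi$, with Poisson bracket $\{p_k,q_k\}=\omega_k$.

Put $h=1/N$ and
$$\zeta=(\zeta^1,\zeta^2)=h\big(\lambda^{-1/2}(p+\mu\tau),\ \lambda^{1/2}(q+\nu\sigma)\big).$$
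Then $|\zeta|\asymp\rho$, and $(p,q)\mapsto N\zeta$ is symplectic for fixed $\mu,\nu$. We write $O_j$ for an analytic function of $(\zeta,h,\lambda)$, defined near $(0,0,1)$, that vanishes to order $j$ at $\zeta=0$.

We have $H=N\mathcal H(\zeta;\lambda)$ with $\mathcal H=|\zeta|^2/2+O_3$. In the variable $\zeta$, the frozen map $S$ is the symplectic Euler method for $\mathcal H$ with step $h$. Since $r$ and $r'$ are $O_1$, equation (7) gives
$$\zeta_{t+1}=S(\zeta_t)+h^2O_2,\qquad \Delta\mu=hO_2,\qquad \Delta\nu=hO_2.\tag{8}$$
The use of $\mu_{t+1}$ rather than $\mu_t$ in the second line of (7) contributes only $h^3O_2$ to $\zeta_{t+1}$.

Alternation also balances the two norms. Indeed, (1) and (4) give $\Delta(\mu-\nu-v/2)=O(\rho)\,\Delta(\mu+\nu)$. Thus, while the run is local,
$$|\mu_T-\nu_T|\le|\mu_{t_0}-\nu_{t_0}|+O\Big(1+\sum_{t_0\le t<T}\rho_t\,\Delta(\mu_t+\nu_t)\Big).\tag{9}$$

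## 4. The averaged dynamics

A *resonance of order* $\|\ell\|_1$ is a relation $\langle\ell,\omega\rangle=0$ with $\ell\in\mathbb Z^n\setminus\{0\}$. Almost every matrix has a unique equilibrium. Almost every such matrix has no resonance, because each relation defines a null set once the supports, equilibrium and value are fixed.

**Definition 4.1.** In the absence of resonances of order at most $4$, define $\Gamma\in\mathbb R^{n\times n}$ by
$$\Gamma_{kk}=\chi_k-\frac12-\sum_{j\ne k}\frac{\chi_j\,\omega_k^2}{4\omega_k^2-\omega_j^2},\qquad \Gamma_{kj}=\frac{2\chi_k\,\omega_j^2}{4\omega_j^2-\omega_k^2}\quad(j\ne k).$$

For a local state with $\rho>0$, set
$$Q_k=\tfrac12N^2(\xi_k^2+\eta_k^2),\qquad W=\sum_k\omega_k^2Q_k,\qquad w_k=\frac{\omega_k^2Q_k}{W},\qquad \varepsilon=\rho+\frac1N+|\lambda-1|.$$
Thus $W\asymp N^2\rho^2$, and $w$ belongs to the simplex. A state with $\rho=0$ is stationary, so it never occurs in an unbounded run. The following theorem is a precise form of the equations
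$$\frac{d\log Q_k}{d\log N}=-(\Gamma w)_k,\qquad \frac{dN^4}{dt}=2W.$$

**Theorem 4.2.** *Suppose that there is no resonance of order at most $K$, where $K\ge4$. For $\varepsilon$ sufficiently small, there are functions $s,J,J_1,\dots,J_n$ of the state such that*
$$s=\log N+O(\varepsilon),\qquad J_k=Q_k+O(\varepsilon W),\qquad J=\sum_kQ_k+O(\varepsilon W),$$
*and whose increments over one stage satisfy*
$$\Delta s=(1+O(\varepsilon))\frac{W}{2N^4},\tag{10}$$
$$\Delta J_k=\Big(-Q_k(\Gamma w)_k+O\big((\varepsilon+N\rho^{K-3})W\big)\Big)\Delta s,\tag{11}$$
$$\Delta J=\Big(-\sum_kQ_k(\Gamma w)_k+O(\varepsilon W)\Big)\Delta s.\tag{12}$$
*The threshold on $\varepsilon$ and all constants are locally uniform in $A$.*

*Proof. Step 1: normal form.* The $(K-1)$-jets of symplectic maps fixing the origin form a Lie group. Its Lie algebra consists of the jets of Hamiltonian vector fields. The jet of $S$ is analytic in $(h,\lambda)$ and is the identity at $h=0$. Its logarithm is therefore $h$ times the vector field of a polynomial Hamiltonian $\mathcal H_h$, analytic in $(h,\lambda)$, with $\mathcal H_0=\mathcal H+O_{K+1}$.

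We apply Birkhoff's theorem (Arnold et al., 2006, Chapter 8). At an elliptic equilibrium with no resonance of order at most $K$, it gives analytic symplectic coordinates in which the Hamiltonian is a polynomial in the actions, up to terms of order $K+1$. The construction consists of a linear diagonalization and finitely many polynomial Hamiltonian flows, so it is analytic in parameters.

We obtain complex coordinates $Z_k=\sqrt{2I_k}\,e^{i\vartheta_k}$, with $Z_k=\zeta_k^2+i\zeta_k^1+O_2$ at $h=0$, in which
$$S\colon Z_k\mapsto e^{ih\varpi_k(I)}Z_k+hO_K,\qquad I_k\circ S-I_k=hO_{K+1}.\tag{13}$$
Here $\varpi_k(0)=\omega_k+O(h)$.

We also use the modified energy $I_*=\mathcal H+\frac h2\langle\nabla_1\mathcal H,\Omega\nabla_2\mathcal H\rangle$. The trapezoidal rule, applied to each of the two half-steps of $S$, gives
$$I_*\circ S-I_*=h^3O_3.\tag{14}$$
At $h=0$, we have $I_*=\sum_kI_k+O_4$.

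*Step 2: averaging.* For $F=O_2$, let $\bar F$ be the average over $\vartheta$ of its Taylor polynomial of degree $4$ in $(Z,\bar Z)$. We claim that
$$F=\bar F+\frac{G\circ S-G}{h}+O_5\tag{15}$$
for an analytic $G$ that vanishes to the same order as $F$.

Let $M$ be a monomial of degree $2$, $3$ or $4$ with angular factor $e^{i\langle\ell,\vartheta\rangle}$, where $\ell\ne0$. By (13),
$$\frac{M\circ S-M}{h}=\frac{e^{ih\langle\ell,\varpi(I)\rangle}-1}{h}\,M+O_5.$$
The multiplier is analytic, and equals $i\langle\ell,\omega\rangle\ne0$ at $h=0$, $I=0$. We can thus remove these monomials in order of increasing degree. Each removal creates, up to $O_5$, only terms with the same $\ell$. This proves (15).

*Step 3: increments.* By (8), the increment of $N^2I_k$ over a true stage is
$$\Delta(N^2I_k)=N^2(I_k\circ S-I_k)+F_k,\qquad F_k=O_3.$$
Also, $\Delta(N^2)=F_0=O_2$. Appendix A shows that, at $h=0$ and $\lambda=1$,
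$$\bar F_0=\sum_j\omega_j^2I_j+O_4,\qquad \bar F_k=-\frac12I_k\sum_j\Gamma_{kj}\omega_j^2I_j.\tag{16}$$
For other values of $(h,\lambda)$, the coefficients change by $O(\varepsilon)$.

Let $G_0=O_2$ and $G_k=O_3$ be given by (15), and set
$$e^{2s}=N^2-NG_0,\qquad J_k=N^2I_k-NG_k.$$
If $G=O_j$, then (8) gives $\Delta(NG)=(G\circ S-G)/h+hO_{j+1}$. Therefore
$$\Delta e^{2s}=\frac{W}{N^2}+O(\varepsilon\rho^2),\qquad \Delta J_k=-\frac{Q_k(\Gamma w)_kW}{2N^4}+O(\varepsilon\rho^4+N\rho^{K+1}).$$
Since $W\Delta s\asymp\rho^4$, these are (10) and (11).

By (14), the whole increment $F_*=\Delta(N^2I_*)$ is $O_3$. At $h=0$, it equals $\sum_kF_k+O_5$. The same construction, with $J=N^2I_*-NG_*$, gives (12).

Finally, the entries of $A$ can be treated as further analytic parameters throughout. This gives the local uniformity. □

## 5. Rates in generic games

We first show that the size of the state determines the gap. Set
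$$\kappa=\frac{\|a^*\|_\infty}{|a^*|^2}+\frac{\|b^*\|_\infty}{|b^*|^2}-2.$$
This is positive unless both equilibrium strategies are uniform on their supports.

**Lemma 5.1.** *For an unbounded run with $\rho_t\to0$,*
$$\operatorname{gap}_T=\frac{\kappa\sum_{t\le T}t^\gamma\Delta N_t+o(T^\gamma N_T)}{\sum_{t\le T}t^\gamma}.$$
*In particular, if $N_T\sim cT^{1-\alpha}$ with $\alpha<1$, and $\kappa>0$, then $\operatorname{gap}_T\sim c'T^{-\alpha}$ for some $c'>0$.*

*Proof.* By (9), $\lambda_t\to1$, so $p_t=-N_t\tau+o(N_t)$. For large $t$, we have $|a^*|Ab_t=\Delta p_t$ on the support of $a^*$. Summation by parts gives, on that support,
$$\sum_{t\le T}t^\gamma Ab_t=\Big(\frac{a^*}{|a^*|^2}-\mathbb 1\Big)\sum_{t\le T}t^\gamma\Delta N_t+o(T^\gamma N_T).$$
The other rows are eventually strictly inferior replies to $\bar b_T$. Take the largest coordinate, and argue likewise for the column player. □

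Let $\beta_-$ and $\beta_+$ be the minimum and maximum of $\langle w,\Gamma w\rangle$ on the simplex.

**Theorem 5.2.** *Suppose that there is no resonance. Consider an unbounded run with $\rho_t=O(N_t^{-\delta})$ for some $\delta>0$, as is the case if $\rho_t=O(t^{-\delta/2})$. Then $\beta_+\ge-2$, and there are $c,C>0$ such that, for large $T$,*
$$c\,T^{1/(4+\beta_+)}\le N_T\le C\,T^{1/(4+\max\{\beta_-,-2\})}.$$
*If $\kappa>0$, then $\operatorname{gap}_T\asymp N_T/T$. If $n=1$, then $N_T/T^{1/(4+\Gamma_{11})}$ has a finite positive limit.*

*Proof.* We may assume $\delta\le1/2$. By (9), $\varepsilon=O(N^{-\delta})$. Apply Theorem 4.2 with $K\ge4+1/\delta$, and set $V=\sum_k\omega_k^2J_k\sim W$. Then
$$\Delta\log V=\big(-\langle w,\Gamma w\rangle+O(e^{-\delta s})\big)\Delta s.\tag{17}$$
The errors are summable, since $s$ increases by bounded increments. Hence $cN^{-\beta_+}\le W\le CN^{-\beta_-}$. Also $W=O(N^2)$, which gives $\beta_+\ge-2$. For every $\beta>-4$, (10) gives
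$$\Delta e^{(4+\beta)s}\sim\frac{4+\beta}{2}\,WN^\beta.\tag{18}$$
Summing proves the bounds on $N_T$. If $n=1$, then (17) shows that $WN^{\Gamma_{11}}$ has a finite positive limit, and (18) gives the last assertion.

By (10) and (17), $\Delta(e^{4s}/V)=O(1)$. Thus $N_t^4/W_t=O(t)$ and $\Delta s_t\ge c/t$. It follows that $N_T-N_{\lceil T/2\rceil}\asymp N_T$, and Lemma 5.1 gives the assertion on the gap. □

Bounded runs exist, for instance those started at the equilibrium. The next statement shows that they must stay at small norm.

**Proposition 5.3.** *Suppose that the equilibrium is fully mixed and that there is no resonance of order at most $4$. There is $N_*$, locally uniform in $A$, such that every run with $|x_1|,|y_1|\le1$ and $\sup_tN_t>N_*$ is unbounded.*

*Proof.* Consider a bounded run with $\sup_t N_t$ large. By (3), $\lambda_t$ converges in a fixed compact interval.

We have $|(r_t)_+|^2\le|\Delta x_t|^2\le\Delta(|x_t|^2)\to0$, and likewise for $r'_t$. Hence the duality gap of $(a_{t+1},b_t)$ tends to zero, and $\rho_t\to0$.

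The run cannot reach $\rho=0$ at large $N$. Indeed, the preceding state would be local, and (8) gives $|\zeta_{t+1}|\ge|\zeta_t|/2$.

Apart from the values (16), the construction of $J$ works near every value of $\lambda$. It gives $J\asymp N^2\rho^2$ and $\Delta J=O(\rho^4)$. Since $\Delta(N^2)\asymp\rho^2$, the series $\sum\rho_t^2$ converges. Thus $\log J$ converges, which contradicts $\rho_t\to0$. □

## 6. Global acceleration

**Lemma 6.1.** *Suppose that there is no resonance of order at most $4$ and that $\beta_0:=\min_{k,j}\Gamma_{kj}>-2$. There is $\rho_*>0$, locally uniform in $A$, such that every unbounded run with $\limsup\rho_t\le\rho_*$ satisfies*
$$\rho_t=O\big(N_t^{-1-\beta_0/2}\big),\qquad N_T=O\big(T^{1/(4+\beta_0)}\big).$$

*Proof.* By (9), $\limsup\varepsilon_t=O(\rho_*)$. By (12),
$$\Delta\log J\le(-\beta_0+O(\varepsilon))\Delta s.$$
For small $\rho_*$, it follows that $\rho^2\asymp J/N^2$ decays as a power of $N$. By (9), so does $\varepsilon$. The errors are then summable, so $J=O(N^{-\beta_0})$. Conclude with (18). □

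**Theorem 6.2.** *Let $A_0$ be a square matrix whose unique equilibrium is uniform on all actions, with no resonance of order at most $4$. For every $\epsilon>0$, there is a neighborhood of $A_0$ in which every run of every game satisfies $\operatorname{gap}_T=O(T^{-5/7+\epsilon})$.*

Such matrices exist in every dimension: take $\sum_k\omega_ke_kf_k^\top$, with orthonormal bases of $\mathbb 1^\perp$ and generic $\omega$.

*Proof.* By (2), we may assume that the run is unbounded. Games near $A_0$ have a unique, fully mixed equilibrium. As $A\to A_0$, we have $\tau,\sigma\to0$, and hence $\beta_0\to-1/2$.

Since $|a|^2\ge1/(n+1)$ and $|a^*|^2=(1+|\tau|^2)/(n+1)$, we always have $1-g_t\le|\tau|^2/2$. Likewise, $1-g'_t\le|\sigma|^2/2$. Summing (5) gives
$$\limsup\rho_t^2=O(|\tau|^2+|\sigma|^2),$$
with a constant that depends only on $n$. Lemma 6.1 therefore applies near $A_0$, and (2) concludes. □

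**Theorem 6.3.** *Consider a $2\times2$ game with unique equilibrium $a^*=(p^*,1-p^*)$, $b^*=(q^*,1-q^*)$, where $0<p^*,q^*<1$. Let*
$$\alpha=1-\frac1{\frac72+(2p^*-1)^2+(2q^*-1)^2}\in\Big[\frac57,\frac9{11}\Big).$$
*Every run satisfies $\operatorname{gap}_T=O(T^{-\alpha})$. Every unbounded run satisfies $N_T\sim cT^{1-\alpha}$ for some $c>0$ and, unless $p^*=q^*=1/2$, satisfies $\operatorname{gap}_T\sim c'T^{-\alpha}$ for some $c'>0$.*

*Proof.* Here $n=1$, there is no resonance, and $\Gamma_{11}=(2p^*-1)^2+(2q^*-1)^2-1/2$. By Lemma 6.1, Theorem 5.2 and Lemma 5.1, it suffices to prove that $\rho_t\to0$ along an unbounded run.

Let $\theta$ and $\phi$ be the signed angles from $e$ to $x$ and from $f$ to $y$. They range over a closed rectangle contained in $(-\pi/2,\pi/2)^2$. We have $g=(\cos\theta+\tau\sin\theta)^{-1}$ and $g'=(\cos\phi+\sigma\sin\phi)^{-1}$. Set $U=\omega_1gg'$, which lies between two positive constants.

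The vector $|a^*|r$ is orthogonal to $x$ and has signed length $U\sin\phi$. Together with the corresponding fact for $r'$, this gives
$$\Delta\theta=\frac{U\sin\phi}{\mu},\quad \Delta\phi=-\frac{U\sin\theta}{\nu},\quad \Delta\mu=\frac{U^2\sin^2\phi}{2\mu},\quad \Delta\nu=\frac{U^2\sin^2\theta}{2\nu},\tag{19}$$
each up to an error $O\big(N^{-2}+(\|c\|_1+\|c'\|_1)/N\big)$. The associated differential equation is
$$\dot\theta=\lambda^{-1}U\sin\phi,\qquad \dot\phi=-\lambda U\sin\theta.\tag{20}$$
It conserves $\lambda(1-\cos\theta)+\lambda^{-1}(1-\cos\phi)$, and its angular speed about the origin is bounded below. There is thus a constant $L$ such that a nonzero solution that stays in the rectangle for time $L$ traverses a whole level curve.

Fix $\epsilon>0$. We claim that, for every large $t$ with $E_t\ge\epsilon N_t$, some stage $u\in(t,t+2LN_t]$ has $E_u\le E_t$.

Suppose that this fails for infinitely many $t$. In each corresponding window, $\mu$ and $\nu$ increase by $O(1)$. By (5), the total clipping is then $O(1)$, so the errors in (19) sum to $O(1/N_t)$. Rescale time by $N_t$. Along a subsequence, the trajectories converge uniformly to a nonzero solution of (20) in the rectangle. By (5) and (19), the change of $E$ over one period has upper limit at most
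$$\frac12\oint(1-g)U\sin\phi\,d\theta-\frac12\oint(1-g')U\sin\theta\,d\phi.\tag{21}$$

Write the level curve as $\phi=\pm\phi_0(\theta)$ for $|\theta|\le\theta_0$, where $\phi_0\ge0$ is even. The first integral equals
$$\omega_1\int_{-\theta_0}^{\theta_0}\big(g(\theta)-g(\theta)^2\big)\big(g'(\phi_0(\theta))+g'(-\phi_0(\theta))\big)\sin\phi_0(\theta)\,d\theta.$$
For $\theta\ne0$, we have $g(\theta)+g(-\theta)\ge2/\cos\theta>2$. Consequently,
$$g(\theta)^2+g(-\theta)^2\ge\tfrac12\big(g(\theta)+g(-\theta)\big)^2>g(\theta)+g(-\theta).$$
Pairing $\theta$ with $-\theta$ shows that the first term of (21) is negative. So is the second, by symmetry. This contradiction proves the claim.

By (5), $E$ increases by at most $O(1)$ within any such window. The claim therefore gives $E_t\le\epsilon N_t+O(1)$. As $\epsilon$ is arbitrary, Lemma 2.2 yields $\rho_t\to0$. □

## 7. Slow games

The entry $\Gamma_{kk}$ is lowered by every other mode with $\omega_j<2\omega_k$ and $\chi_j>0$. We use this to make the oscillation decay arbitrarily slowly.

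**Theorem 7.1.** *For every $\alpha\in(1/2,5/7)$, there is a $4\times4$ game with a unique equilibrium whose standard run satisfies, for every $\gamma\ge0$,*
$$\operatorname{gap}_T\sim c_\gamma T^{-\alpha}\qquad\text{with }c_\gamma>0.$$

*Proof. The game.* Define $\chi\in(0,3/2)$ by $1/(1-\alpha)=7/2-\chi$. Choose $z\in(0,1/3)$ with $2(1-3z)^2=\chi$. Set
$$a^*=(z,z,1-2z),\qquad b^*=\tfrac13\mathbb 1,\qquad e_1=f_1=\frac{(1,-1,0)}{\sqrt2},\qquad f_2=\frac{(1,1,-2)}{\sqrt6}.$$
Let $e_2$ be a unit vector orthogonal to $a^*$ and $e_1$. For a large constant $L$, put $x^\circ=La^*+\sqrt L\,e_1$ and
$$A=\begin{pmatrix}e_1f_1^\top+\sqrt3\,e_2f_2^\top&4x^\circ\\-\mathbb 1^\top&3-4L\end{pmatrix}.$$
Extend $a^*$ and $b^*$ by zero. Then $Ab^*=(0,0,0,-1)$ and $A^\top a^*=(0,0,0,4L|a^*|^2)$. Since the upper left block has rank $2$, $(a^*,b^*)$ is the unique equilibrium.

We have $\omega_2/\omega_1=\sqrt3$, so there is no resonance. Moreover $\sigma=0$, $\tau_1=0$ and $\tau_2^2=3|a^*|^2-1=\chi$. Thus $\kappa>0$ and
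$$\beta:=\Gamma_{11}=-\tfrac12-\chi>-2,\qquad \Gamma_{21}-\Gamma_{11}=\tfrac12+3\chi>\tfrac12.$$

*The first stage.* From uniform strategies, direct substitution gives
$$x_2=(x^\circ,0),\qquad y_2=\big((L|a^*|^2+1)\mathbb 1-L^{-1/2}f_1,\ 0\big).$$
At this state,
$$N_2\asymp L,\qquad \rho_2\asymp L^{-1/2},\qquad \mu_2-\nu_2=O(1),$$
and the second mode has zero amplitude.

When $\rho$ is small, both fourth actions have negative instantaneous regret, uniformly in large $L$. The local dynamics then depends only on the upper left block. All constants below are therefore independent of $L$.

*Induction.* Let $\delta=\frac14\min\{1,2+\beta\}$. Apply Theorem 4.2 with $K\ge4+1/\delta$, and let $\psi=J_2/J_1$ be the ratio of the two corrected actions. We show that, for large $L$ and all $t\ge2$,
$$\rho_t\le N_t^{-\delta},\qquad |\psi_t|\le N_t^{-\delta/2}.\tag{22}$$
This holds at $t=2$, where $\psi=O(L^{-1/2})$.

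Suppose that (22) holds up to stage $t$. Then (9) gives $\varepsilon=O(N^{-\delta})$ at these stages, and (11) gives
$$\Delta\psi=\Big(-(\Gamma_{21}-\Gamma_{11})\psi+O(\psi^2+N^{-\delta})\Big)\Delta s.$$
Hence $\Delta|\psi|\le\big(-|\psi|/2+O(e^{-\delta s})\big)\Delta s$. Since $\delta\le1/4$, induction gives $\psi=O(N^{-\delta})$ up to stage $t+1$. A second use of (11) gives
$$\Delta\log J_1=\big(-\beta+O(e^{-\delta s})\big)\Delta s.\tag{23}$$
Summing, we obtain
$$\rho_{t+1}^2\asymp N_2^{-1}(N_{t+1}/N_2)^{-2-\beta}\le N_{t+1}^{-4\delta}.$$
For large $L$, both inequalities in (22) follow at stage $t+1$.

*Conclusion.* By (23), $W\asymp N^{-\beta}$ along the run. If $N$ were bounded, (10) would bound $\Delta s$ below by a positive constant, which is absurd. So the run is unbounded, and (23) shows that $WN^\beta$ has a finite positive limit. By (18),
$$N_T\sim cT^{1/(4+\beta)}=cT^{1-\alpha}.$$
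Lemma 5.1 concludes. □

**Remark 7.2.** The $3\times3$ game of Farina et al. (2023) and Cai et al. (2025) has rows $(3,0,-3)$, $(0,3,-4)$ and $(0,0,1)$, and value $1/4$. After subtracting the value, its nonzero squared singular values are the roots of $u^2-\frac{713}{16}u+\frac{1275}{4}$. The ratio of its frequencies is $1.9947\ldots$, just below the $2{:}1$ resonance. For the slower mode, $\Gamma_{11}<-50$.

By (12), a small oscillation dominated by that mode is amplified as soon as $\Gamma_{11}<-2$. This identifies a mechanism for the observed instability. It is not a proof that the standard run fails to converge in that game.

## 8. Conclusion and perspectives

Our results give a mechanism for the adaptivity of RM⁺ in games. Alternation balances the norms of the two states and makes each stage nearly symplectic. The quantities $Q_k$ then vary slowly, so the oscillation shrinks as the state grows, and this in turn slows the growth of the state. If the $Q_k$ were exactly conserved, the gap would decay as $T^{-3/4}$. The matrix $\Gamma$ gives the correction to this exponent, which can bring it arbitrarily close to $1/2$.

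Several questions remain. We have not exhibited a single game with gap $\Omega(T^{-1/2})$, nor proved that bounded runs form a null set. Outside the games of Section 6, our description is local. Predictive variants and extensive-form games with several information sets are natural next cases.

## Appendix A. Computation of the averaged coefficients

We prove (16). All quantities are evaluated at $h=0$ and, after differentiation, at $\lambda=1$. A superscript $(j)$ denotes the part of degree $j$ in $(Z,\bar Z)$, and $\mathbb E$ denotes the average over $\vartheta$. Write
$$\mathsf a=\langle\tau,\xi\rangle,\qquad \mathsf b=\langle\sigma,\eta\rangle,\qquad \mathsf m=\langle\xi,\Omega\eta\rangle.$$

A.1. **The increments.** Set $R=\frac12|a^*|^2|r|^2$ and $R'=\frac12|b^*|^2|r'|^2$. We have $|a^*|r=\Omega\nabla_q\Psi-v(e+\tau)$ and $v=\mathsf m+O_3$, and similarly for $r'$. Hence
$$R=\tfrac12(1-2\mathsf b)|\Omega\eta|^2-\mathsf m\langle\Omega\eta,\tau\rangle+O_4,\qquad R'=\tfrac12(1-2\mathsf a)|\Omega\xi|^2-\mathsf m\langle\Omega\xi,\sigma\rangle+O_4.\tag{24}$$
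By (7), $F_0=R+R'$, which gives the first formula in (16). Moreover,
$$F_k=B_kR+B'_kR',\qquad B_k=N^{-1}\partial_\mu(N^2I_k),\qquad B'_k=N^{-1}\partial_\nu(N^2I_k),$$
where the derivatives are taken at fixed $(p,q)$.

The map $(p,q)\mapsto NZ$ is symplectic for every $(\mu,\nu)$. Its $\mu$-derivative is therefore a Hamiltonian vector field in the new coordinates. Thus $B_k$ is a Poisson bracket with $I_k$, that is, a $\vartheta_k$-derivative. In particular, $\mathbb EB_k=0$.

Let $P=\partial_\mu H$ and $P'=\partial_\nu H$. By (6),
$$P=\mathsf a-\mathsf a^2-\tfrac12|\xi|^2+O_3,\qquad P'=\mathsf b-\mathsf b^2-\tfrac12|\eta|^2+O_3.\tag{25}$$
Differentiating $\{N^2I_k,H\}=NO_{K+1}$ in $\mu$ gives
$$\sum_j\omega_j\partial_{\vartheta_j}B_k=\omega_k\partial_{\vartheta_k}P+O_3.\tag{26}$$
Up to degree $2$, the Fourier coefficient of $B_k$ with index $\ell\ne0$ is thus that of $P$ multiplied by $\omega_k\ell_k/\langle\omega,\ell\rangle$. The same holds for $B'_k$ and $P'$.

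A.2. **The coordinates to second order.** Along the Hamiltonian flow, $\dot X=-v$ and $\dot Y=v$. Differentiate $\xi=p/X+\tau$ and $\eta=q/Y+\sigma$, and rescale time by $N$. This gives
$$\dot\xi=(1-\mathsf b)\Omega\eta-\mathsf m\tau+O_3,\qquad \dot\eta=-(1-\mathsf a)\Omega\xi+\mathsf m\sigma+O_3.$$
Put $z_j=\eta_j+i\xi_j$ and $u_j=\sigma_j+i\tau_j$, so that $|u_j|^2=\chi_j$. Then
$$\dot z_j=i\omega_jz_j-\frac{i\omega_j}2\big((\mathsf b+\mathsf a)z_j+(\mathsf b-\mathsf a)\bar z_j\big)+\mathsf m\bar u_j+O_3,$$
where
$$\mathsf b+\mathsf a=\operatorname{Re}\sum_l\bar u_lz_l,\qquad \mathsf b-\mathsf a=\operatorname{Re}\sum_lu_lz_l,\qquad \mathsf m=\tfrac12\sum_l\omega_l\operatorname{Im}z_l^2.$$
We have $z_j=Z_j+z_j^{(2)}+O_3$ and $\dot Z_j=i\omega_jZ_j+O_3$. In the absence of resonances of order $3$, matching quadratic monomials determines $z_j^{(2)}$:
$$\begin{aligned}
z_j^{(2)}=\frac14\sum_l\bigg[&\frac{\omega_j}{\omega_l}\big(u_l\bar Z_l-\bar u_lZ_l\big)Z_j+\omega_j\Big(\frac{u_lZ_l}{2\omega_j-\omega_l}+\frac{\bar u_l\bar Z_l}{2\omega_j+\omega_l}\Big)\bar Z_j\\
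&-\omega_l\bar u_j\Big(\frac{Z_l^2}{2\omega_l-\omega_j}+\frac{\bar Z_l^2}{2\omega_l+\omega_j}\Big)\bigg].
\end{aligned}\tag{27}$$
We refer to the three summands as the three *groups*. Set $D_{jl}=\omega_j^2/(4\omega_j^2-\omega_l^2)$, so that $D_{jj}=1/3$.

A.3. **The quadratic part of $B_k$.** By (24),
$$R^{(2)}=\tfrac12\sum_j\omega_j^2I_j(1+\cos2\vartheta_j),\qquad R'^{(2)}=\tfrac12\sum_j\omega_j^2I_j(1-\cos2\vartheta_j).$$
By (26) and $\mathbb EB_k=\mathbb EB'_k=0$,
$$\mathbb E\big[B_k^{(2)}R^{(2)}+B_k'^{(2)}R'^{(2)}\big]=\tfrac12\omega_k^2I_k\,\mathbb E\big[(P-P')^{(2)}\cos2\vartheta_k\big].$$

We compute the coefficient of $\cos2\vartheta_k$ in $(P-P')^{(2)}$. The explicit quadratic terms in (25) contribute $(1+\chi_k)I_k$. The remaining term is $-\operatorname{Re}\sum_ju_jz_j^{(2)}$. The three groups in (27) contribute, respectively,
$$\tfrac12\chi_kI_k,\qquad -\tfrac16\chi_kI_k,\qquad 2I_k\sum_j\chi_jD_{kj}.$$
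Therefore
$$\mathbb E\big[B_k^{(2)}R^{(2)}+B_k'^{(2)}R'^{(2)}\big]=\frac12\omega_k^2I_k^2\Big(\frac12+\chi_k+\sum_{j\ne k}\chi_jD_{kj}\Big).\tag{28}$$

A.4. **The linear part of $B_k$.** By (26), $B_k^{(1)}=\tau_k\operatorname{Im}Z_k$ and $B_k'^{(1)}=\sigma_k\operatorname{Re}Z_k$. They are paired with the cubic parts of $R$ and $R'$, which have two sources.

The first source is the explicit cubic terms in (24). Those containing $\mathsf a$ or $\mathsf b$ contribute zero by parity. Since $\mathbb E[(\operatorname{Re}Z_k\operatorname{Im}Z_k)^2]=I_k^2/2$, those containing $\mathsf m$ contribute
$$-\tfrac12\chi_k\omega_k^2I_k^2.\tag{29}$$

The second source is the substitution of (27) in the quadratic terms of (24). It contributes
$$\frac12\sum_j\omega_j^2\,\mathbb E\Big[\operatorname{Re}(\bar u_kZ_k)\operatorname{Re}\big(\bar Z_jz_j^{(2)}\big)-\operatorname{Re}(u_kZ_k)\operatorname{Re}\big(Z_jz_j^{(2)}\big)\Big].$$
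Only the harmonics $e^{\pm i\vartheta_k}$ of the cubic factors matter.

In $\operatorname{Re}(\bar Z_jz_j^{(2)})$, the first group vanishes. The other two have such harmonics only for $j=l=k$, and these cancel.

In $\operatorname{Re}(Z_jz_j^{(2)})$, the second group gives $2I_jD_{jk}\operatorname{Re}(u_kZ_k)$. The first and third contribute only for $j=k$, and give $\frac12I_k\operatorname{Re}(u_kZ_k)$ and $-\frac16I_k\operatorname{Re}(u_kZ_k)$.

Since $\mathbb E[(\operatorname{Re}u_kZ_k)^2]=\chi_kI_k$, the second source contributes
$$-\frac12\chi_kI_k\Big(\omega_k^2I_k+2\sum_{j\ne k}D_{jk}\,\omega_j^2I_j\Big).\tag{30}$$

Adding (28), (29) and (30) gives
$$\bar F_k=-\frac12I_k\bigg[\Big(\chi_k-\frac12-\sum_{j\ne k}\chi_jD_{kj}\Big)\omega_k^2I_k+\sum_{j\ne k}2\chi_kD_{jk}\,\omega_j^2I_j\bigg],$$
which is the second formula in (16). □
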